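# STATIONARY POINTS OF THE LEAST SQUARES FUNCTIONAL FOR A COEFFICIENT INVERSE PROBLEM AND ADAPTIVITY WITHOUT A GOOD FIRST GUESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $c(x)u_{tt}=\Delta u$ is considered in two and three dimensions, with a smooth coefficient which is unknown in a half space. The wave from one source on the boundary is recorded on an open part of the boundary for a finite time. It is proved that a coefficient is a stationary point of the least squares functional if and only if it reproduces the entire record after its own first arrival. There are no conditions on geodesics, contrast or the frequency content of the smooth causal pulse. If the true medium is nowhere faster than the background, then every stationary point solves the inverse problem exactly. For exact data from an infinite dimensional class of Gaussian filtered coefficients, the true coefficient is the only stationary point in this class. The adaptive FEM converges to it from any first guess and any initial mesh, provided that its iterates stay bounded.

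**Key words.** coefficient inverse problem, single measurement, local minima, Carleman estimate, Tikhonov functional, adaptivity

**AMS subject classifications.** 35R30, 35B60, 65M32

## 1. Introduction

We determine the stationary points of the least squares functional for a hyperbolic Coefficient Inverse Problem (CIP) with a single source. Beilina, Klibanov and Kokurin [5] solve such a CIP in two stages. The method of [2] supplies a first guess. The adaptive FEM (adaptivity) then minimizes the Tikhonov functional on meshes which are refined where its gradient is large. The first stage is included because the functional is expected to have many local minima. Accordingly, the theory of [3,5] is confined to a ball whose radius shrinks with the regularization parameter. Two questions arise outside of this ball. **(A)** Do false local minima belong to the functional itself, or only to its discretized and penalized versions? **(B)** Can the adaptivity, started from a poor guess, converge to a wrong solution?

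Our principal case is this one. The coefficient $c\in C^\infty(\mathbb R^m)$, $m=2,3$, equals 1 outside of a half space, and the source $x_0$ and the receiver surface $\Gamma$ lie on the boundary of that half space. Let $F(c)\in L_2(\Gamma\times(0,T))$ be the computed record, $\tau$ the travel time from $x_0$ in the medium $c$, and $J(c)=\frac12\|F(c)-g\|^2$. We prove that, for arbitrary data $g$,

$$J'(c)=0\iff F(c)(y,t)=g(y,t)\ \text{ for } y\in\Gamma,\ \tau(y)<t<T.\tag{1.1}$$

Caustics, trapped rays and rays returning to the surface are allowed. The results are the following.

**(1)** The range of $F'(c)$ is dense among all records permitted by the finite speed of propagation (Theorem 4.1). This is our *main* result. It holds for convex domains containing a point whose echo is not received by the time $T$. If the source is outside of the closed domain, we also assume that no ray through the domain reaches the receivers by that time.

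**(2)** In the half space (1.1) holds. For exact data from a bounded $c^*\ge1$, which is the normalized lower bound of [5], every stationary point is a global minimizer with zero residual (Theorem 4.2). Relation (1.1) extends to several sources fired simultaneously (Theorem 4.3).

**(3)** Suppose also that $c^*$ belongs to the class of filtered coefficients of section 5, and that the direct wave reaches $\Gamma$ before the time $T$. Then $c^*$ is the only stationary point in this class (Theorem 5.1). False stationary points of the discrete Tikhonov functional leave every bounded set as the noise, the mesh size and the regularization parameter tend to zero (Theorem 5.2).

**(4)** In the same setting, with exact data and the refinement rule of [5], every bounded sequence of adaptive iterates yields coefficients converging to $c^*$ (Theorem 6.1). We do not prove that the iterates are always bounded.

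We now discuss earlier work. False minima are known to occur within families of constant coefficients [18]. Convexification avoids them by constructing a different functional, see [4,12]. In one dimension the derivative of the forward map is invertible in travel time coordinates [17]. For one source in several dimensions, a partial microlocal inverse is known under conditions on rays [14]. Such an inverse gives no information about a smooth residual, whereas (1.1) concerns all residuals in $L_2$. For the radial Calderón problem, false stationary points were excluded in [1] in the case of two unknowns, and conditionally for more. We are not aware of an earlier result of the type (1.1) for a multidimensional wave equation.

The gradient of $J$ is the correlation of the forward and adjoint waves. Near the edge of the region where these waves overlap, its vanishing is a Volterra boundary condition for the adjoint wave on the front of the forward one. We prove unique continuation from this edge. Three earlier ideas are used here: convexification of the weight at the edge of a wedge, due to Ionescu and Klainerman [9]; absorption of a Volterra integral by a monotone Carleman weight, due to Bukhgeim and Klibanov [7]; and the use of Carleman estimates with data on a wave front, as in Rakesh and Salo [15]. For a source in the closed domain, it suffices to continue along a *single* minimizing ray. This is why no geometric conditions appear.

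In section 2 we state the CIP and collect auxiliary facts. Unique continuation is proved in section 3, and stationary points are described in section 4. Sections 5 and 6 concern the Tikhonov functional and the adaptivity.

## 2. The Coefficient Inverse Problem

### 2.1. Statement and the Frechet derivative

Let $\Omega\subseteq\Omega_1\subset\mathbb R^m$, $m=2,3$, be convex domains, possibly unbounded, with $\partial\Omega_1\in C^\infty$. Let $\Gamma$ be a nonempty bounded open subset of $\partial\Omega_1$, let $x_0\notin\overline\Gamma$, and put $S_T=\Gamma\times(0,T)$. Denote

$$Z=\{c\in C^\infty(\mathbb R^m):\ \inf c>0,\ \sup c<\infty,\ c=1\text{ outside of }\Omega\}.$$

The pulse is any real function $f\in C^\infty(\mathbb R)$ with $\inf\operatorname{supp}f=0$. Let $P_c=c\,\partial_t^2-\Delta$, and let $u=u_c$ solve the state problem

$$P_cu=f(t)\delta(x-x_0),\qquad u=0\ \text{ for }t<0.\tag{2.1}$$

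Put $F(c)=u_c|_{S_T}$.

**Coefficient Inverse Problem.** *Given $g\in L_2(S_T)$, find $c$ such that $F(c)=g$.*

We call $c\in Z$ a *stationary point* of $J(c)=\frac12\|F(c)-g\|^2_{L_2(S_T)}$ if $J'(c)b=0$ for all $b\in C_0^\infty(\Omega)$.

Given $r\in L_2(S_T)$, extend it by zero and let $\lambda$ solve the adjoint problem

$$P_c\lambda=r\,\delta_\Gamma\ \text{ in }\mathbb R^m\times\mathbb R,\qquad\lambda=0\ \text{ for }t>T,\tag{2.2}$$

where $\delta_\Gamma$ is the surface measure. Set

$$G(x)=G_{c,r}(x)=-\int_0^Tu_{tt}(x,t)\lambda(x,t)\,dt.\tag{2.3}$$

Below $C$ denotes different positive constants.

**Lemma 2.1.** *Let $0<c_-<c_+$. For measurable $c$ with $c_-\le c\le c_+$, the operator $F$ has a bounded and Lipschitz continuous Frechet derivative with respect to the $L_\infty$ norm. The function $G$ is integrable, has compact support, and*

$$(F'(c)b,r)=\int bG_{c,r}\,dx,\qquad \|G_{c,r}-G_{c',r'}\|_{L_1}\le C\big(\|r\|\,\|c-c'\|_{L_\infty}+\|r-r'\|\big).\tag{2.4}$$

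**Proof.** Let $X^l$ be the space of $C^l$ functions $(-\infty,T]\to L_2(\mathbb R^m)$ vanishing for $t\le0$, and let $R_c$ be the causal inverse of $P_c$. By the energy estimate $R_c:X^l\to X^{l+1}$. The equation then gives $R_c:X^1\to C([0,T];H^2)$. The norms of these maps are bounded uniformly in $c$.

The explicit solution $u_1$ for $c\equiv1$ is smooth near $\overline\Gamma$, and it belongs to every $X^l$ since $m\le3$. We have

$$u_{c+b}-u_c=-R_{c+b}(b\,\partial_t^2u_c),\qquad R_{c+b}-R_c=-R_{c+b}\,b\,\partial_t^2R_c.$$

Hence $u_c$ is uniformly bounded in every $X^l$. By the same identities and the trace theorem, $F'(c)b=-R_c(b\,\partial_t^2u_c)|_{S_T}$, the remainder is $O(\|b\|_{L_\infty}^2)$, and $F'$ is Lipschitz continuous. Transposition of the energy estimate gives $\lambda\in L_{2,loc}(\mathbb R;L_2(\mathbb R^m))$ and the identity in (2.4). The estimate follows by duality. The support of $G$ is compact by the finite speed of propagation. □

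Thus, $c$ is stationary if and only if $G_{c,r}=0$ in $\Omega$ for $r=F(c)-g$.

### 2.2. Geodesics and the wave front

Fix $c\in Z$. Let $d$ be the distance in the complete metric $c\,dx^2$. Denote $\tau_y=d(y,\cdot)$ and $\tau=\tau_{x_0}$. The cut locus $\operatorname{Cut}(y)$ is closed and has measure zero. Outside of it $\tau_y^2$ is smooth, and each point is joined with $y$ by a unique minimizing geodesic, which avoids $\operatorname{Cut}(y)$.

**Lemma 2.2.** *A geodesic segment which starts in $\overline\Omega$ and ends in $\Omega$ lies in $\Omega$, except possibly for its initial point. The same holds for $\Omega_1$.*

**Proof.** Suppose that an intermediate point $x$ is not in $\Omega$. Take a closed half space $\Pi$, disjoint from $\Omega$, with $x\in\partial\Pi$. Straight lines in $\Pi$ are geodesics. If the velocity at $x$ is tangent to $\partial\Pi$ or points into $\Pi$, then the geodesic remains in $\Pi$ and cannot end in $\Omega$. Otherwise its entire past lies in the interior of $\Pi$, and it cannot start in $\overline\Omega$. The proof for $\Omega_1$ is the same. □

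Let $E_y$ be the causal solution of $P_cE_y=\delta(x-y)\delta(t)$. Let $I_\gamma$ be the Riemann–Liouville kernels. So, $I_0=\delta$, $I_\gamma$ is a positive multiple of $t_+^{\gamma-1}$ for $\gamma>0$, and $I_\gamma*I_{\gamma'}=I_{\gamma+\gamma'}$. Put $\beta=(3-m)/2$, and let $\mathcal E_y=I_1*E_y$ be the time primitive of $E_y$.

**Lemma 2.3.** (a) *Let $p\notin\operatorname{Cut}(y)$, $p\ne y$. There exist a neighborhood $V$ of $p$, a number $\varepsilon>0$, a smooth function $a>0$ and a function $K\in C^2(\overline V\times[0,\varepsilon])$, extended by zero for negative times, such that*

$$E_y(x,\tau_y(x)+\eta)=a(x)\big(I_\beta+I_\beta*K(x,\cdot)\big)(\eta),\qquad x\in V,\ \eta<\varepsilon.\tag{2.5}$$

(b) *For each compact set $D$ disjoint from $\operatorname{Cut}(y)$ there exist $C,\varepsilon>0$ such that*

$$C^{-1}\eta^{1/2}\le\mathcal E_y(x,\tau_y(x)+\eta)\le C|x-y|^{-1},\qquad x\in D\setminus\{y\},\ 0<\eta<\varepsilon.\tag{2.6}$$

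**Proof.** The Hadamard construction [8, section 17.4] gives smooth functions $A_j$ on $\mathbb R^m\setminus\operatorname{Cut}(y)$, with $A_0>0$, having the following property. The causal distribution

$$E^N=\sum_{j=0}^NA_j(x)\,I_{j+\beta}\big(t^2-\tau_y^2(x)\big),\qquad t>0,$$

satisfies the equation for $E_y$ up to an error which is supported in $\{t\ge\tau_y\}$ and has any prescribed finite smoothness for large $N$.

Let $p\notin\operatorname{Cut}(y)$. Take $\chi_0\in C_0^\infty(\mathbb R^m\setminus\operatorname{Cut}(y))$ equal to 1 near the minimizing geodesic from $y$ to $p$. Then $P_c(E_y-\chi_0E^N)$ consists of the cut off error and a commutator term. The latter is supported where $x\in\operatorname{supp}\nabla\chi_0$ and $t\ge\tau_y(x)$. On the compact set $\operatorname{supp}\nabla\chi_0$ we have $\tau_y(x)+d(x,p)>\tau_y(p)$. Hence the commutator has no influence on $\{x\in V,\ t<\tau_y(x)+2\varepsilon\}$ for small $V$ and $\varepsilon$. By energy estimates, $E_y-E^N$ is $C^3$ on this set for large $N$, and it vanishes for $t<\tau_y$.

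Let $p\neq y$. Substitute $t^2-\tau_y^2=\eta(2\tau_y+\eta)$ and expand in $\eta$. We obtain a finite sum $\sum a_j(x)I_{j+\beta}(\eta)$ with $a_0>0$, plus a $C^3$ remainder $R$ vanishing for $\eta<0$. So (2.5) holds with

$$a=a_0,\qquad K=a_0^{-1}\Big(\sum_{j\ge1}a_jI_j+I_{1-\beta}*\partial_\eta R\Big).$$

To prove (b), cover $D$ by finitely many of the above neighborhoods. For $m=3$ we obtain $\mathcal E_y=A_0/(2\tau_y)+O(\eta)$. For $m=2$ and small $\eta$, the function $E_y$ lies between two positive multiples of $(t^2-\tau_y^2)^{-1/2}$, whose primitive is $\operatorname{arccosh}(1+\eta/\tau_y)$. In both cases (2.6) follows. □

### 2.3. Four known results

**Proposition 2.1** (Titchmarsh, see [8, section 4.3]). *If $h_1,h_2\in L_{1,loc}(\mathbb R)$ have supports bounded from below, then $\inf\operatorname{supp}(h_1*h_2)=\inf\operatorname{supp}h_1+\inf\operatorname{supp}h_2$.*

**Proposition 2.2** (Tataru [19]; see [11] for the global form). *Let $U\subset\mathbb R^m$ be a domain and $d_U$ the distance along paths in $U$. Let a smooth solution of $P_cv=0$ in $U\times\mathbb R$ vanish in $V\times(t_1,\infty)$, where $V\subset U$ is open and nonempty. Then $v(x,t)=0$ for $t>t_1+d_U(x,V)$.*

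**Proposition 2.3** (Hörmander [8, sections 28.2, 28.3]). *Let $\mathcal P$ be a second order operator with smooth real coefficients, principal symbol $\mathsf p$ and Hamilton field $H_{\mathsf p}$. Let a smooth real function $\phi$ satisfy $\mathsf p(X_0,\nabla\phi(X_0))\ne0$. Assume that $H_{\mathsf p}^2\phi>0$ at all nonzero real covectors over $X_0$ at which $\mathsf p=H_{\mathsf p}\phi=0$. Then there exist $\vartheta>0$ and a neighborhood $\mathcal N$ of $X_0$ such that, with $\Phi=e^{\vartheta\phi}$,*

$$\kappa\|e^{\kappa\Phi}\nabla W\|_{L_2}^2+\kappa^3\|e^{\kappa\Phi}W\|_{L_2}^2\le C\|e^{\kappa\Phi}\mathcal PW\|_{L_2}^2\tag{2.7}$$

*for all large $\kappa$ and all $W\in C_0^\infty(\mathcal N)$.*

No condition on complex covectors is needed here, since a real quadratic polynomial has no nonreal double roots. By the Friedrichs lemma, (2.7) extends to $W\in H^1$ with compact support in $\mathcal N$ and $\mathcal PW\in L_2$.

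**Proposition 2.4** (Bony [6, Theorem 2.1]). *Let $A$ be relatively closed in an open set $O\subset\mathbb R^m$, and let $X$ be a smooth vector field on $O$. Suppose that $X(p)$ is tangent to $\partial B$ whenever $B\subset O\setminus A$ is an open Euclidean ball and $p\in A\cap\partial B$. Then every integral curve of $X$ in $O$ which meets $A$ lies in $A$.*

## 3. Unique Continuation for the Adjoint Wave

### 3.1. The back front

Fix $c\in Z$ and $r\in L_2(S_T)$. Let $U$ be the component of $\mathbb R^m\setminus\overline\Gamma$ containing $\Omega_1$. Define the last time at which the adjoint wave is present,

$$\sigma(x)=\sup\{t:(x,t)\in\operatorname{supp}\lambda\},\qquad x\in U.$$

By the finite speed of propagation,

$$\sigma(x)\le T-d(x,\Gamma),\qquad\text{and}\qquad G=0\ \text{ a.e. on }\{\sigma\le\tau\}.\tag{3.1}$$

Let $\varphi=I_\beta*f''$. This function is smooth, and $\inf\operatorname{supp}\varphi=0$ because $f=I_{2-\beta}*\varphi$. Put

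$$z(x,t)=\int_0^\infty\varphi(s)\lambda(x,t+s)\,ds.\tag{3.2}$$

Then $z\in C^\infty(\mathbb R;L_2(\mathbb R^m))$, and $P_cz$ is a single layer on $\Gamma$. Elliptic regularity shows that $z\in C^\infty(\mathbb R;H^1(\mathbb R^m))$ and that $z$ is smooth in $U\times\mathbb R$. The same is true for time mollifications of $\lambda$. Also, $z=0$ for $t\ge\sigma(x)$. By Proposition 2.1 with reversed time,

$$\sup\operatorname{supp}z(x,\cdot)=\sup\operatorname{supp}\lambda(x,\cdot)\quad\text{for a.e. }x\in\mathbb R^m.\tag{3.3}$$

**Lemma 3.1.** *Either $\sigma\equiv-\infty$, or $\sigma$ is finite and has the following two properties.*

(a) *$|\sigma(x)-\sigma(x')|\le d_U(x,x')$ for $x,x'\in U$. If $x,x'\in\Omega_1$, then $d_U(x,x')=d(x,x')$.*

(b) *If $x\in U$ and $0<\varepsilon<d(x,\Gamma)$, then there is a point $x'$ with $d(x,x')=\varepsilon$ and $\sigma(x')=\sigma(x)+\varepsilon$.*

**Proof.** Let $t_1>\sigma(x)$. The support of $\lambda$ is closed and lies in $\{t\le T\}$. Hence $\lambda=0$ in $V\times(t_1,\infty)$ for a neighborhood $V$ of $x$. Proposition 2.2, applied to time mollifications of $\lambda$, gives $\sigma(x')\le t_1+d_U(x,x')$. This and Lemma 2.2 prove the alternative and (a).

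Let $s$ be the maximum of $\sigma$ over the closed geodesic ball with center $x$ and radius $\varepsilon$. Then $\lambda$ vanishes over this ball for $t>s$. By the backward domain of dependence property, $\sigma(x)\le s-\varepsilon$. By (a), equality holds, and the maximum is attained at distance $\varepsilon$ from $x$. □

### 3.2. Continuation from the edge of a wedge

Denote $O=\Omega\setminus(\operatorname{Cut}(x_0)\cup\{x_0\})$. The next lemma is the key step.

**Lemma 3.2.** *Let $\sigma$ be finite, $p\in O$, and $G=0$ near $p$. Let $B\subset\Omega$ be an open Euclidean ball with $p\in\partial B$, and let $n$ be its outer unit normal at $p$. Assume that $\sigma\le\tau$ in $B$ and $n\cdot\nabla\tau(p)\ne0$. Then $\sigma\le\tau$ in a neighborhood of $p$.*

**Proof.** *Step 1: a Volterra inequality.* Let $\psi$ be the signed Euclidean distance to $\partial B$, negative in $B$. By Lemma 3.1(a), $\sigma-\tau\le L\max(\psi,0)$ near $p$, for some $L>0$. Take $V,\varepsilon,a,K$ from Lemma 2.3(a) with $y=x_0$. Shrink $V$ so that $\overline V\subset O$, the last inequality holds in $V$, and both $G=0$ and $L\psi<\varepsilon/2$ there.

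Put $v(x,\eta)=z(x,\tau(x)+\eta)$. This function is smooth and vanishes for $\eta\ge L\max(\psi,0)$. Since $|\nabla\tau|^2=c$,

$$\mathcal Pv:=-\Delta_xv+2\nabla\tau\cdot\nabla_xv_\eta+(\Delta\tau)v_\eta=0.$$

Define

$$w(x,\eta)=v(x,\eta)+\int_0^\varepsilon K(x,s)v(x,\eta+s)\,ds\quad\text{for }\eta\ge0,\tag{3.4}$$

and $w=0$ for $\eta<0$. By (2.5), $u_{tt}(x,\tau+\eta)=a\,(\varphi+K*\varphi)(\eta)$ for $\eta<\varepsilon$. Only these times contribute to (2.3). Hence (3.2) and the Fubini theorem give

$$G(x)=-a(x)\,w(x,0).$$

Therefore both $w$ and $\nabla_xw$ vanish at $\eta=0$. The operator $\mathcal P$ has first order in $\eta$, so the extension by zero creates no singular term in $\mathcal Pw$. Thus $w$ is Lipschitz continuous, $\mathcal Pw$ is bounded, and

$$\operatorname{supp}w\subset\{0\le\eta\le L\psi(x)\}.\tag{3.5}$$

The coefficients of $\mathcal P$ do not depend on $\eta$. Hence, for $\eta>0$,

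$$\mathcal Pw=\int_0^\varepsilon\big[-(\Delta_xK)v-2\nabla_xK\cdot\nabla_xv+2(\nabla\tau\cdot\nabla_xK)v_\eta\big]\,ds,$$

where $K$ is taken at $(x,s)$ and $v$ at $(x,\eta+s)$.

The Volterra equation (3.4) is inverted by a formula of the same form. Its kernel $\widetilde K$ is determined by $(\delta+K)*(\delta+\widetilde K)=\delta$ on $[0,\varepsilon]$, and the Neumann series shows that $\widetilde K$ and $\nabla_x\widetilde K$ are bounded. Expressing $v$ via $w$, we obtain, with $\nabla=\nabla_{x,\eta}$,

$$|\mathcal Pw(x,\eta)|\le C\int_\eta^\varepsilon(|w|+|\nabla w|)(x,s)\,ds,\qquad0<\eta<\varepsilon.\tag{3.6}$$

*Step 2: the weight.* Choose $\varepsilon_1>0$ with $2L\varepsilon_1\le1$ and $2\varepsilon_1|\nabla\tau(p)|<1$. Let

$$\phi(x,\eta)=-\psi(x)-|x-p|^2+\varepsilon_1\eta+\Lambda\eta^2,\qquad\Lambda>0.$$

We verify the conditions of Proposition 2.3 at $(p,0)$. In the dual variables $(\xi,\omega)$ the symbol is $\mathsf p=|\xi|^2-2\omega\,\nabla\tau\cdot\xi$. Its value at $\nabla\phi=(-n,\varepsilon_1)$ is $1+2\varepsilon_1n\cdot\nabla\tau\ne0$.

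Consider the compact set of unit covectors over $(p,0)$ with $\mathsf p=H_{\mathsf p}\phi=0$. It does not depend on $\Lambda$. On this set $\nabla\tau\cdot\xi\ne0$. Indeed, otherwise $\mathsf p=0$ gives $\xi=0$, and then $H_{\mathsf p}\phi=2\omega\,n\cdot\nabla\tau\neq0$. Since $H_{\mathsf p}\eta=-2\nabla\tau\cdot\xi$, we have at $(p,0)$

$$H_{\mathsf p}^2\phi=8\Lambda(\nabla\tau\cdot\xi)^2+\text{terms independent of }\Lambda.$$

We fix $\Lambda$ so large that this expression is positive on that set. Then (2.7) holds.

*Step 3: absorption.* Let $\mathcal W=\{|x-p|\le2\rho,\ 0\le\eta\le L\psi(x)\}$. Take $\rho$ so small that $\{|x-p|\le2\rho\}\subset V$, $\mathcal W\subset\mathcal N$, and $\Lambda\eta\le\varepsilon_1$ on $\mathcal W$. Then

$$\phi\le-\psi-|x-p|^2+2\varepsilon_1\eta\le-|x-p|^2\quad\text{on }\mathcal W.\tag{3.7}$$

Let $\chi_1(x)$ be a smooth cut-off function supported in $|x-p|<2\rho$ and equal to 1 for $|x-p|\le\rho$. Put $W=\chi_1w$. By (3.5), $W$ is supported in $\mathcal W$. It satisfies (3.6) with an additional bounded term supported in $\mathcal W\cap\{|x-p|\ge\rho\}$.

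For $\eta\ge0$ the weight $\Phi$ *increases* in $\eta$. Hence, for any function $h$ and $0<\eta<\varepsilon$,

$$e^{\kappa\Phi(x,\eta)}\int_\eta^\varepsilon|h(x,s)|\,ds\le\int_0^\varepsilon e^{\kappa\Phi(x,s)}|h(x,s)|\,ds.$$

Using (3.7), we obtain

$$\|e^{\kappa\Phi}\mathcal PW\|^2\le C\big\|e^{\kappa\Phi}(|W|+|\nabla W|)\big\|^2+C\exp\big(2\kappa e^{-\vartheta\rho^2}\big).$$

For large $\kappa$ the first term is absorbed by the left hand side of (2.7). Letting $\kappa\to\infty$, we find that $W=0$ on $\{\phi>-\rho^2\}$, which is a neighborhood of $(p,0)$.

By (3.5), $w(x,\cdot)\equiv0$ for $x$ near $p$. Inverting (3.4), we obtain $z(x,t)=0$ for these $x$ and all $t\ge\tau(x)$. Now (3.3) completes the proof. □

## 4. Stationary Points

The earliest time at which a signal from the source can reach a point $y$ via $\Omega$ is

$$\theta(y)=\inf_{x\in\Omega}\big(\tau(x)+d(x,y)\big).$$

If $x_0\in\overline\Omega$, then $\theta=\tau$. We use the condition

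$$\tau(q)+d(q,\Gamma)>T\quad\text{for some }q\in\Omega.\tag{4.1}$$

It holds for every $c\in Z$ and every $T$ if $\Omega$ is unbounded.

**Theorem 4.1.** *Let $c\in Z$ satisfy (4.1). Assume that either*

(i) *$x_0\in\overline\Omega$, or*

(ii) *$x_0\notin\overline\Omega$, and no geodesic of length at most $T$ starts at $x_0$, meets $\Omega$ and ends on $\overline\Gamma$.*

*Then, for every $r\in L_2(S_T)$,*

$$G_{c,r}=0\ \text{ in }\Omega\iff r=0\ \text{ a.e. on }S_T\cap\{t>\theta(y)\}.$$

*Equivalently, the closure of $F'(c)C_0^\infty(\Omega)$ consists of all functions in $L_2(S_T)$ which vanish for $t<\theta(y)$.*

**Proof.** If $r=0$ for $t>\theta$, then for $x\in\Omega$

$$\sigma(x)\le\max_{y\in\overline\Gamma}\big(\theta(y)-d(x,y)\big)\le\tau(x).$$

So $G=0$ in $\Omega$ by (3.1). Conversely, let $G=0$ in $\Omega$. We first prove that

$$\sigma\le\tau\quad\text{in }\Omega.\tag{4.2}$$

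We may assume that $\sigma$ is finite. Let $A$ be the closure in $\Omega$ of the set $\{x\in\Omega:\sigma(x)>\tau(x)\}$. By Lemma 3.2, the set $A\cap O$ and the field $\nabla\tau$ satisfy the condition of Proposition 2.4. The integral curves of $\nabla\tau$ are arcs of minimizing geodesics from $x_0$. Hence *each such arc in $O$ either lies in $A$ or is disjoint from $A$.* The points $q$ satisfying (4.1) form an open set, which is disjoint from $A$ by (3.1). We choose such a point in $O$.

In the case (i), Lemma 2.2 shows that the minimizing geodesic from $x_0$ to $q$ lies in $O$, except for $x_0$. Hence $\sigma(x)\le\tau(x)$ at all its points $x\ne x_0$. By Lemma 3.1(a), $\sigma(x')\le\tau(x)+d(x,x')$ for all $x'\in\Omega$. Letting $x\to x_0$ along the geodesic, we obtain (4.2).

In the case (ii), suppose that $A\ne\varnothing$. Since $\Omega$ is connected and $q\notin A$, there is a point $p\in\Omega\cap\partial A$. By continuity $\sigma(p)=\tau(p)=:t_0$. Take points $p_l\in O\setminus A$ tending to $p$. A subsequence of the minimizing geodesics from $x_0$ to $p_l$ converges to a unit speed geodesic $\gamma$ with $\gamma(0)=x_0$ and $\gamma(t_0)=p$. Their terminal arcs of a fixed small length lie in $O\setminus A$. Hence $\sigma(\gamma(t))\le t$ for $t\le t_0$ close to $t_0$. Lemma 3.1(a) gives the opposite inequality.

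Extend $\gamma$ as a geodesic. Let $t_1\in[t_0,T]$ be the supremum of times up to which $\gamma$ stays in $U$ and the identity $\sigma(\gamma(t))=t$ persists. Suppose that $\gamma(t_1)\in U$. Apply Lemma 3.1(b) at this point with a small $\varepsilon$. For the resulting point $x'$,

$$2\varepsilon=\sigma(x')-\sigma(\gamma(t_1-\varepsilon))\le d(x',\gamma(t_1-\varepsilon))\le2\varepsilon.$$

So the broken geodesic through $\gamma(t_1-\varepsilon),\gamma(t_1),x'$ is minimizing and has no corner. Thus $x'=\gamma(t_1+\varepsilon)$, and by Lemma 3.1(a) the identity persists up to $t_1+\varepsilon$. This is impossible. Hence $\gamma(t_1)\in\overline\Gamma$, which contradicts (ii). So (4.2) holds in both cases.

It remains to pass from $\Omega$ to the receivers. By (4.2) and Lemma 3.1(a), $\sigma\le\theta$ in $\Omega_1$. Hence $z=0$ for $x\in\Omega_1$, $t\ge\theta(x)$. Take a smooth nondecreasing function $\zeta$ which vanishes exactly on $(-\infty,0]$. Put

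$$e(t)=\int_{\mathbb R^m}\zeta(t-\theta(x))\big(cz_t^2+|\nabla z|^2\big)\,dx.$$

The function $\zeta(t-\theta)z_t\in H^1(\mathbb R^m)$ vanishes in $\Omega_1$, so its trace on $\Gamma$ is zero. We test the equation for $z$ with this function. Since $|\nabla\theta|^2\le c$ a.e.,

$$e'(t)=\int_{\mathbb R^m}\zeta'(t-\theta)\big(cz_t^2+|\nabla z|^2+2z_t\nabla\theta\cdot\nabla z\big)\,dx\ge0.$$

But $e\ge0$, and $e=0$ for $t\ge T$. Hence $e\equiv0$, and $z=0$ for all $x\in\mathbb R^m$ and $t>\theta(x)$. By (3.3), $\lambda$ vanishes on this open set. By (2.2), so does $r$. The last assertion of the theorem follows from (2.4) by taking orthogonal complements. □

**Theorem 4.2.** *Let $\Omega=\Omega_1=\{x_m>0\}$ and $x_0=0$. Then (1.1) holds for all $T>0$, $c\in Z$ and $g\in L_2(S_T)$. Suppose in addition that $g=0$ for $t<|y|$. This is so if $g=F(c^*)$ for a bounded measurable $c^*\ge1$. Then $c\in Z$ is a stationary point of $J$ if and only if $F(c)=g$.*

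**Proof.** Theorem 4.1(i) with $r=F(c)-g$ gives (1.1). For $y\in\Gamma$ we have $c=1$ on the segment $[0,y]$, so $\tau(y)\le|y|$. Hence, under the additional assumption, both $F(c)$ and $g$ vanish for $t<\tau(y)$. Finally, if $c^*\ge1$, then the speed of propagation is at most 1, so $F(c^*)=0$ for $t<|y|$. □

**Theorem 4.3.** *Replace the source in (2.1) with $\sum_{j=1}^Nf_j(t)\delta(x-y_j)$. Here the points $y_j\in\overline\Omega\setminus\overline\Gamma$ are distinct, and each $f_j$ satisfies the conditions imposed on $f$. Let $c\in Z$ satisfy (4.1) with $\tau=\min_j\tau_{y_j}$. Then (1.1) holds with this $\tau$.*

**Proof.** Now $G=\sum G_j$, where $G_j$ corresponds to the $j$-th source and all terms contain the same $\lambda$. By Theorem 4.1 it suffices to show that $G=0$ in $\Omega$ implies $G_j=0$ in $\Omega$ for all $j$. We may assume that $\sigma$ is finite.

Off the sources and their cut loci, the gradients of $\tau_{y_i}$ and $\tau_{y_j}$ differ wherever these functions are equal, since otherwise $y_i=y_j$. Hence we can choose $q$ in (4.1) belonging to one of the open sets

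$$O_j=\{x\in\Omega\setminus(\operatorname{Cut}(y_j)\cup\{y_j\}):\ \tau_{y_j}(x)<\tau_{y_i}(x)\text{ for all }i\ne j\}.$$

By Lemma 2.2 and the triangle inequality, the minimizing geodesic from $y_j$ to $q$ lies in $O_j$, except for $y_j$.

If $p\in O_j$ and $\sigma(p)\le\tau_{y_j}(p)$, then by (3.1) all $G_i$ with $i\ne j$ vanish near $p$. So $G_j$ vanishes there too. Hence Lemma 3.2 applies to the $j$-th source at every point of $O_j$ where it is needed for Proposition 2.4. As in the case (i), we obtain $\sigma\le\tau_{y_j}$ in $\Omega$, and therefore $G_j=0$ in $\Omega$. Remove this source and repeat. □

**Remark 4.1.** The conclusion can fail, even for exact data, when the whole medium is probed by transmitted waves. Let $m=3$, $x_0=0$, $\Gamma=\{|y|=R\}$, $\operatorname{supp}f\subset[0,l]$, $l<2R$ and $T>R+l$. Let $c^*\ge1$ be so large inside the shell $\{l/2<|x|<R\}$ that $g=F(c^*)=0$. For $c\equiv1$ and $r=F(1)$, the Kirchhoff formula gives

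$$u=\frac{f(t-|x|)}{4\pi|x|},\qquad\lambda_t=\frac{f(t+|x|)-f(t-|x|)}{8\pi|x|},\qquad|x|<R.$$

Hence $G=\int u_t\lambda_t\,dt=0$ in the shell. So $c\equiv1$ is stationary for all variations supported there, although it does not fit the data after its first arrival.

## 5. The Tikhonov Functional for Filtered Coefficients

Theorem 4.2 reduces the question of whether a stationary point is the *true* coefficient to uniqueness for the CIP. We do not prove uniqueness in the whole class $Z$. Instead, we introduce a class in which uniqueness holds and which has enough variations for Theorem 4.2 to apply. In sections 5 and 6 the geometry is that of Theorem 4.2, and $T>\inf_{y\in\Gamma}|y|$.

Let $Q\subset\Omega$ be a bounded polygonal domain and $H=L_2(Q)$. Functions in $H$ are extended by zero. Fix any $\nu>0$. Let $k$ be the normalized Gaussian of width $\nu$. Let $\chi(x)=e^{-\nu/x_m}$ for $x_m>0$, and $\chi=0$ otherwise. Fix a smooth bounded function $\Theta:\mathbb R\to(0,\infty)$ with $\Theta'>0$. The *filtered coefficients* are

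$$c_\mu=1+\chi\,\Theta(k*\mu),\qquad\mu\in H.\tag{5.1}$$

They belong to $Z$ and satisfy $1\le c_\mu\le1+\sup\Theta$. The contrast can be arbitrarily large, and $c_\mu\to1+\Theta(\mu)$ a.e. in $\Omega$ as $\nu\to0$.

Put $Y(\mu)=J(c_\mu)$. By Lemma 2.1,

$$Y'(\mu)=\big[k*\big(\chi\,\Theta'(k*\mu)\,G\big)\big]\big|_Q,\qquad G=G_{c_\mu,\,F(c_\mu)-g}.\tag{5.2}$$

**Lemma 5.1.** *The gradient $Y'$ is Lipschitz continuous on bounded subsets of $H$. If $\mu_n\to\mu$ weakly and the data $g_n\to g$ in $L_2(S_T)$, then $c_{\mu_n}\to c_\mu$ uniformly, and the corresponding gradients converge to $Y'(\mu)$ in $C(\overline Q)$. If $Y'(\mu)=0$, then $c_\mu$ is a stationary point of $J$.*

**Proof.** Convolution with $k$ is compact from $H$ to $L_\infty(\mathbb R^m)$ and bounded from $L_1(\mathbb R^m)$ to $C(\overline Q)$. So the first two assertions follow from Lemma 2.1 and (5.2).

The function in square brackets in (5.2) is real analytic. If it vanishes in $Q$, then it vanishes in $\mathbb R^m$. The Fourier transform of $k$ has no zeros, and $\chi\Theta'>0$ in $\Omega$. Hence $G=0$ in $\Omega$. □

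Analyticity is a classical tool for uniqueness in hyperbolic CIPs, see [16]. We give a direct proof of the version needed here.

**Lemma 5.2.** *If $F(c_\mu)=F(c_{\mu^*})$, then $\mu=\mu^*$.*

**Proof.** Write $c=c_\mu$ and $c^*=c_{\mu^*}$, and suppose that $\mu\ne\mu^*$. The analytic function $k*(\mu-\mu^*)$ is not identically zero. Hence it equals $x_m^jh(x)$, where $j\ge0$, $h$ is analytic, and $h\not\equiv0$ on $\partial\Omega$. So $b=c-c^*$ is the product of $\chi x_m^jh$ and a positive continuous function. Choose $y\in\Gamma$ with $|y|<T$ and $h(y/2)\ne0$. There is a ball $B$ centered at $y/2$ such that $b$ has one sign in $B\cap\Omega$ and $|b|\ge C^{-1}\chi x_m^j$ there.

Since $c,c^*\ge1$, straight lines in $\partial\Omega$ are minimizing along their whole length in both metrics. Hence a compact neighborhood of the segment $[0,y]$ avoids the cut loci of $0$ and $y$. Mark the objects related to $c^*$ by a star, and put

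$$\ell(x)=d(0,x)+d^*(x,y)-|y|,\qquad\ell_0(x)=|x|+|x-y|-|y|.$$

Comparing with straight segments and using the monotonicity of $\chi$ in $x_m$, we obtain on bounded sets

$$\ell_0\le\ell\le\ell_0+C\chi.\tag{5.3}$$

We have $P_{c^*}(u_c-u_{c^*})=-b\,\partial_t^2u_c$. By the Green formula,

$$(u_c-u_{c^*})(y,\cdot)=-f^{(4)}*M,\qquad M(t)=\int b(x)\,(\mathcal E_0*\mathcal E_y^*)(x,t)\,dx,$$

where the convolutions are in time. Let $t=|y|+\varepsilon$ with small $\varepsilon>0$. Only points with $\ell(x)<\varepsilon$ contribute to $M(t)$. By (5.3) they are close to $[0,y]$, and at these points (2.6) gives

$$C^{-1}(\varepsilon-\ell(x))^2\le(\mathcal E_0*\mathcal E_y^*)(x,|y|+\varepsilon)\le\frac{C}{|x|\,|x-y|}.\tag{5.4}$$

The right hand side is locally integrable. Since the records coincide, Proposition 2.1 shows that $M(|y|+\varepsilon)=0$ for almost all small $\varepsilon$.

The set $\{\ell_0\le\varepsilon\}$ is an ellipsoid centered at $y/2$. Its major semiaxis is $(|y|+\varepsilon)/2$, and its minor semiaxis is $\varrho=\frac12(2|y|\varepsilon+\varepsilon^2)^{1/2}$. Hence there is $\gamma_0\in(0,1)$, independent of small $\varepsilon$, such that $x_m\le\gamma_0\varrho$ on its part outside of $B$. This part contributes at most $Ce^{-\nu/(\gamma_0\varrho)}$ to $|M|$.

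Fix $\gamma_0<\gamma_1<\gamma_2<1$. Consider the ball of radius $\varepsilon$ centered at $y/2+\gamma_2\varrho\,e_m$, where $e_m$ is the last coordinate vector. For small $\varepsilon$ it lies in $B$, and on it $x_m\ge\gamma_1\varrho$. Also, $\ell=\gamma_2^2\varepsilon+o(\varepsilon)$ there by (5.3). The integrand of $M$ has one sign in $B$. So (5.4) gives

$$|M(|y|+\varepsilon)|\ge C^{-1}\varepsilon^{m+2}\varrho^je^{-\nu/(\gamma_1\varrho)}-Ce^{-\nu/(\gamma_0\varrho)}.$$

The right hand side is positive for all small $\varepsilon$, a contradiction. □

Below $\mu^*\in H$ is arbitrary, $c^*=c_{\mu^*}$ and $g^*=F(c^*)$.

**Theorem 5.1.** *For $g=g^*$, the functional $Y$ has exactly one stationary point in the whole space $H$, namely $\mu^*$.*

**Proof.** Clearly $Y'(\mu^*)=0$. If $Y'(\mu)=0$, then $F(c_\mu)=g^*$ by Lemma 5.1 and Theorem 4.2. Hence $\mu=\mu^*$ by Lemma 5.2. □

For a conforming triangulation $\mathcal T$ of $Q$, let $M(\mathcal T)\subset H$ be the space of continuous piecewise linear functions. Consider the Tikhonov functional

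$$Y_\alpha(\mu;\mu_0)=Y(\mu)+\frac\alpha2\|\mu-\mu_0\|^2.$$

**Theorem 5.2.** *For all $R,\varepsilon>0$ there exists $\delta>0$ with the following property. Let $\|g-g^*\|\le\delta$, $0\le\alpha\le\delta$ and $\|\mu_0\|\le R$, and let the mesh size of $\mathcal T$ be at most $\delta$. Then every stationary point $\mu$ of $Y_\alpha(\cdot\,;\mu_0)$ on $M(\mathcal T)$ with $\|\mu\|\le R$ satisfies $\|c_\mu-c^*\|_{L_\infty}\le\varepsilon$.*

**Proof.** Otherwise there are counterexamples $\mu_n$ for $\delta=1/n$. We may assume that $\mu_n\to\mu$ weakly. The orthogonal projections onto the corresponding finite element spaces converge strongly to the identity. The gradients of the penalty terms tend to zero. By Lemma 5.1 we can pass to the limit in the stationarity condition, which gives $Y'(\mu)=0$ for the data $g^*$. By Theorem 5.1, $\mu=\mu^*$. Hence $c_{\mu_n}\to c^*$ uniformly, a contradiction. □

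## 6. The Adaptivity

Let $g=g^*$, and assume that the state and adjoint problems are solved exactly. Fix $\upsilon\in(0,1)$ and $\alpha\ge0$. Take any conforming triangulation $\mathcal T_0$ and any $\mu_0\in M(\mathcal T_0)$. Let $\Pi_n$ be the orthogonal projection of $H$ onto $M(\mathcal T_n)$. Given $(\mathcal T_n,\mu_n)$, perform two steps.

**Refinement.** As in [5, section 8.3], mark every element containing a point $x$ with

$$|Y'(\mu_n)(x)|\ge\upsilon\max_{\overline Q}|Y'(\mu_n)|.\tag{6.1}$$

Here $Y'(\mu_n)$ is also the gradient at $\mu_n$ of the recentered Tikhonov functional $Y_\alpha(\cdot\,;\mu_n)$. Let $\mathcal T_{n+1}$ be a conforming refinement in which each marked element is divided into elements of at most half its diameter.

**Descent.** Put $\xi_n=\Pi_{n+1}Y'(\mu_n)$. Let $s_n$ be the largest of the numbers $1,\frac12,\frac14,\dots$ such that

$$Y_\alpha(\mu_n-s_n\xi_n;\mu_n)\le Y(\mu_n)-\frac{s_n}2\|\xi_n\|^2.\tag{6.2}$$

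Choose any $\mu_{n+1}\in M(\mathcal T_{n+1})$ at which $Y_\alpha(\cdot\,;\mu_n)$ does not exceed the left hand side of (6.2).

Thus one gradient step per mesh is sufficient, and further descent steps are allowed. No global minimization is required.

**Theorem 6.1.** *Either $\|\mu_n\|\to\infty$, or $\|F(c_{\mu_n})-g^*\|\to0$. Along every bounded subsequence, $\mu_n\to\mu^*$ weakly and $c_{\mu_n}\to c^*$ uniformly. In particular, if the iterates are bounded, then the whole sequence $c_{\mu_n}$ converges uniformly to $c^*$.*

**Proof.** We use a limiting argument of the type developed for forward problems in [13] and for impedance tomography in [10]. By (6.2), the sequence $Y(\mu_n)$ is nonincreasing and $\sum s_n\|\xi_n\|^2<\infty$.

Consider any weakly convergent subsequence $\mu_{n_l}\to\mu$. Since $Y'$ is Lipschitz continuous on bounded sets, the steps $s_{n_l}$ are bounded from below by a positive number. Hence $\xi_{n_l}\to0$. By Lemma 5.1, $Y'(\mu_{n_l})\to h:=Y'(\mu)$ uniformly.

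Suppose that $h\ne0$. Choose a ball $B\subset Q$ such that $|h|>\upsilon\max_{\overline Q}|h|$ on $\overline B$. For large $l$, rule (6.1) marks at step $n_l$ every element meeting $B$. Hence the largest diameter of such elements tends to zero.

Let $\phi\in C_0^\infty(B)$ be nonnegative and nonzero. Its nodal interpolants converge to it uniformly, so $\Pi_n\phi\to\phi$ in $H$. Therefore

$$(h,\phi)=\lim_{l\to\infty}\big(Y'(\mu_{n_l}),\Pi_{n_l+1}\phi\big)=\lim_{l\to\infty}(\xi_{n_l},\phi)=0.$$

This is impossible, since $h$ is continuous and has no zeros in $B$. Thus $Y'(\mu)=0$, and $\mu=\mu^*$ by Theorem 5.1.

So $\mu^*$ is the only possible weak limit of a subsequence. Weak compactness and Lemma 5.1 now give the assertion about bounded subsequences. If such a subsequence exists, then $Y(\mu_n)\to0$ along it, and by monotonicity along the whole sequence. □

**Remark 6.1.** In the half space setting, Theorems 4.2, 5.2 and 6.1 answer questions (A) and (B) under the stated assumptions. They do not give a rate of convergence. The gradient can be very small while the residual is large, and we have not excluded descent to infinity in $H$. Hence a good first guess can still be of great practical value.
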